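\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pto}{\stackrel{\mathbb{P}}{\rightarrow}}

\title{\bf Taylor's Law for Monotone Markov Heavy-Tailed Data without Mixing Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Taylor's law says that the sample variance grows as a power of the sample mean. For
nonnegative data with tail index $\alpha\in(0,1)$, the exponent $(2-\alpha)/(1-\alpha)$ is
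known under conditions that make the sample moments grow as they do for independent
observations. We ask whether the law survives dependence strong enough to change these
growth rates. We prove that it holds, with the same exponent, for every stationary ergodic
Markov chain that is stochastically monotone, however slowly the chain mixes. We give
finite-sample bounds that do not depend on the transition kernel, and we determine the
worst-case error, which is an iterated logarithm with an exact constant. The law extends to
higher moments, semivariances and panel data. Consequently, the tail index implied by
Taylor's law is consistent for all such chains. No Hill estimator with a prescribed
intermediate sequence has this property, and without monotonicity no estimator has it.
\end{abstract}

\section{Introduction}

Heavy tails in ecology, finance and queueing often arise from dynamics that preserve order.
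A larger population, fortune or backlog today makes a larger one tomorrow more likely.
Random multiplicative growth (Kesten, 1973) and queues with long service times
(Veraverbeke, 1977) are classical examples, and both can have stationary distributions with
infinite mean. Markov chains with this property are called stochastically monotone
(Daley, 1968). Their dependence can be arbitrarily persistent.

Taylor's law (Taylor, 1961; see Eisler et al., 2008, for a survey) is the relation
\[
\log(\text{variance})\approx\log a+b\log(\text{mean}).
\]
When the population mean is infinite, it is read as a statement about the sample variance
$V_n$ and the sample mean $M_{n,1}$, where $M_{n,p}:=n^{-1}\sum_{i=1}^nX_i^p$. For
independent nonnegative observations with tail index $\alpha\in(0,1)$,
\begin{equation}\label{eq:TL}
\frac{\log V_n}{\log M_{n,1}}\pto\frac{2-\alpha}{1-\alpha}.
\end{equation}

Brown et al.\ (2017) discovered this form of the law for stable distributions. Cohen et
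al.\ (2020) treated regularly varying tails and several dependent models. Brown et al.\
(2021) added higher moments and semivariances. For stationary sequences under mixing and
anti-clustering conditions, distributional versions follow from the limit theory of Davis
and Hsing (1995) and Matsui et al.\ (2023). Grahovac et al.\ (2015) obtained logarithmic
growth rates of block moments under exponential strong mixing. The work closest to ours is
Cheng et al.\ (2025). They proved \eqref{eq:TL} and its generalizations, with rates, under a
bound on the covariances of truncated observations that they call Condition A($p$). They
also compared the tail index implied by \eqref{eq:TL} with Hill estimates on real data.

To our knowledge, the general results in this literature all concern data for which
\begin{equation}\label{eq:iid}
\frac{\log M_{n,p}}{\log n}\pto\frac{p-\alpha}{\alpha},\qquad p>\alpha,
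\end{equation}
exactly as under independence. In particular, Condition A($p$) implies \eqref{eq:iid}
(Cheng et al., 2025, Lemma 2.7), and \eqref{eq:TL} is then a quotient of two such limits.
Slowly mixing Markov chains can behave quite differently. Their extremal index may vanish
(Asmussen, 1998; Roberts et al., 2006), and their tail empirical processes may have
nonstandard limits (Kulik et al., 2019, Section 2.4). This raises a question. \emph{Does
Taylor's law need the individual limits \eqref{eq:iid}, or can the structure of the dynamics
enforce it at every speed of mixing?}

In this article, we show that monotonicity enforces it. The limit \eqref{eq:TL} holds for
every stationary ergodic monotone Markov chain with tail index $\alpha\in(0,1)$, although
the sample moments of such a chain may diverge arbitrarily slowly. The reason is a
distribution-free inequality: a monotone chain that has reached a high level is unlikely to
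have spent much less than its stationary share of time above a somewhat lower level. The
empirical tail therefore follows the true tail almost up to the sample maximum, wherever
that maximum lies. Using positive association, we also determine the fluctuations of the
intercept. For Pareto-type tails it is always bounded below in probability, and it is
bounded above for most sample sizes. At exceptional sample sizes it can reach
$(1-\alpha)^{-1}\log\log M_{n,1}$, and to first order it can be no larger.

Section \ref{sec:main} states the main results, and Section \ref{sec:panel} extends them to
panel data. Section \ref{sec:est} applies them to tail index estimation, and Section
\ref{sec:disc} concludes. The appendix treats semivariances in Section \ref{sec:semi} and
then gives the proofs.

\section{Main Results: Taylor's Law for Higher Moments with Monotone Dependence}
\label{sec:main}

Throughout, $X_1,X_2,\ldots$ are nonnegative with common distribution $F$, and
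$\Fb(x):=1-F(x)=x^{-\alpha}l(x)$, where $\alpha>0$ and $l$ is slowly varying. Define
\[
X_n^*:=\max_{i\le n}X_i,\qquad N_n(u):=\#\{i\le n:X_i>u\},\qquad \Fb_n(u):=N_n(u)/n .
\]
Our assumption on the dependence is qualitative.

\medskip
\noindent\textbf{Condition M:} The sequence $\{X_i\}$ is a strictly stationary Markov chain
on a closed set $E\subseteq[0,\infty)$, with a transition kernel $Q$ such that
$x\mapsto Q(x,(y,\infty))$ is nondecreasing on $E$ for every $y$.
\medskip

For limit statements we also assume ergodicity, which gives $X_n^*\to\infty$ almost surely.

\subsection{Auxiliary Results}\label{sec:aux}

The first lemma is the key to the article. It does not use regular variation.

\begin{lemma}[Occupation Inequality]\label{lem:key}
Assume Condition M. Let $0\le u<v$ be such that $q:=\Fb(u)-\Fb(v)>0$. Then, for all $n\ge1$
and $\eps\in(0,1]$,
\[
\PP\big(X_n^*\ge v,\ \Fb_n(u)\le\eps q\big)\le\eps\log(e/\eps)\,\PP(X_n^*\ge v).
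\]
\end{lemma}

Applying it on a geometric grid controls the whole empirical tail.

\begin{lemma}[Empirical Tail]\label{lem:tail}
Assume Condition M, and let $\lambda>1$ and $\eta>0$. There is a constant
$C=C(F,\lambda,\eta)$ such that, for all $n\ge1$ and $x\ge1$, with probability at least
$1-Cx^{-\eta/4}$,
\[
\Fb_n(u)\le u^{-\alpha+\eta}\ \text{ for all }u\ge x,\qquad
\Fb_n(u)\ge u^{-\alpha-\eta}\ \text{ whenever }x\le u\le X_n^*/\lambda .
\]
\end{lemma}

\subsection{Taylor's Law for Higher Moments}

\subsubsection{Some Sufficient Conditions for Condition M}\label{sec:suff}

Condition M holds for any stationary recursion $X_{t+1}=f(X_t,\xi_{t+1})$ in which the
$\xi_t$ are i.i.d.\ and independent of $X_1$, and $f$ is nondecreasing in its first argument.
This covers nonnegative AR(1) models and stochastic recurrence equations, stochastic
Beverton--Holt models, and branching processes with immigration in an i.i.d.\ environment. It
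also covers the queueing recursion $X_{t+1}=\max\{X_t+\xi_{t+1},0\}$. A stationary
birth--death chain satisfies Condition M when $Q(x,x+1)+Q(x+1,x)\le1$ for all $x$.

The next construction gives arbitrarily persistent chains with any prescribed marginal. Its
monotonicity is known from perfect simulation (Corcoran and Tweedie, 2002).

\begin{example}[Independence Sampler]\label{ex:sampler}
Let $w:E\to(0,1]$ be nonincreasing. Let $X_1\sim F$, let each $Z_t$ have law
$w\,dF/\int w\,dF$, and let each $U_t$ be uniform on $(0,1)$, all independently. Set
\[
X_{t+1}:=Z_{t+1}\ \text{ if }U_{t+1}w(Z_{t+1})\le w(X_t),\qquad
X_{t+1}:=X_t\ \text{ otherwise}.
\]
Accepted moves from $x$ to $z$ have $F$-density proportional to $\min\{w(x),w(z)\}$, which is
positive and symmetric. Hence the chain is stationary, reversible and ergodic. The states
that accept a given proposal form a lower set containing all states below the proposal, and
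the other states do not move. The update is therefore nondecreasing, and Condition M holds.
Moreover, $X_n^*=\max\{X_1,Z_2,\ldots,Z_n\}$.
\end{example}

\subsubsection{Monotone Taylor's Law for Higher Moments}

For $h_1,h_2>\alpha$, write $\imath(h_1,h_2):=(h_1-\alpha)/(h_2-\alpha)$. The substitute for
\eqref{eq:iid} measures the moments against the sample maximum instead of the sample size.

\begin{lemma}\label{lem:max}
Assume Condition M, and let $p>\alpha$ and $\eps>0$. There are $C,c>0$, depending only on
$F,p,\eps$, such that for all $n\ge1$ and $x\ge2$,
\[
\PP\left(X_n^*\ge x,\ \left|\frac{\log M_{n,p}}{\log X_n^*}-(p-\alpha)\right|>\eps\right)
\le Cx^{-c}.
\]
\end{lemma}

\begin{theorem}[Taylor's Law for Higher Moments]\label{thm:main}
Assume Condition M, and let $h_1,h_2>\alpha$ and $\eps>0$. There are $C,c>0$, depending only
on $F,h_1,h_2,\eps$, such that for all $n\ge1$ and $x\ge2$,
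\begin{equation}\label{eq:main}
\PP\left(X_n^*\ge x,\ \left|\frac{\log M_{n,h_1}}{\log M_{n,h_2}}-\imath(h_1,h_2)\right|
>\eps\right)\le Cx^{-c}.
\end{equation}
In particular, if the chain is ergodic, then
$\log M_{n,h_1}/\log M_{n,h_2}\pto\imath(h_1,h_2)$.
\end{theorem}

An undefined ratio counts as a violation in \eqref{eq:main}. Since the constants do not
involve $Q$, the limit also holds when the kernel changes with $n$, provided that
$X_n^*\pto\infty$.

We turn to the rate of convergence. To absorb the slowly varying function, define for
$p>\alpha$
\begin{equation}\label{eq:g}
g_p(x):=\EE[(X_1\wedge x)^p]=\int_0^xpu^{p-1}\Fb(u)\,du\sim\frac{p}{p-\alpha}\,x^p\Fb(x),
\qquad x\to\infty.
\end{equation}
The equivalence is Karamata's theorem. Each $g_p$ is an increasing bijection of $[0,\infty)$.
For $h_1>h_2>\alpha$, put
\[
\Psi:=g_{h_1}\circ g_{h_2}^{-1},\qquad W_n:=\frac{M_{n,h_1}}{\Psi(M_{n,h_2})}.
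\]
The function $\Psi$ does not depend on $Q$, and it is regularly varying with index
$\imath=\imath(h_1,h_2)$ (Bingham et al., 1989, Section 1.5). If $\log l(x)=O(1)$ as
$x\to\infty$, as for Pareto and stable laws, then $\log\Psi(y)=\imath\log y+O(1)$. Thus
$\log W_n$ is the random intercept in Taylor's law.

\begin{theorem}[Sharp Bounds for the Intercept]\label{thm:rate}
Let $h_1>h_2>\alpha$. Statements (a)--(c) hold for every ergodic chain satisfying
Condition M.
\begin{enumerate}[(a)]
\item $W_n^{-1}=O_p(1)$.
\item For every $\eta>0$, $\PP\big(W_n\le(\log M_{n,h_2})^{\imath-1+\eta}\big)\to1$.
\item If $\log(X_n^*/a_n)=O_p(1)$ for some constants $a_n>0$, then $W_n=O_p(1)$. Without this
assumption, $W_n$ is still tight on logarithmic average:
\[
\lim_{K\to\infty}\limsup_{N\to\infty}\frac1{\log N}\sum_{n\le N}\frac{\PP(W_n>K)}{n}=0.
\]
\item The exponent in (b) is optimal. For every $\alpha>0$ there are an ergodic birth--death
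chain satisfying Condition M, with $\Fb(x)\sim x^{-\alpha}$, and integers $n_m\to\infty$ such
that
\[
\frac{\log W_{n_m}}{\log\log M_{n_m,h_2}}\pto\imath-1 .
\]
\end{enumerate}
\end{theorem}

\begin{example}\label{ex:beta}
In Example \ref{ex:sampler}, take $E=[1,\infty)$, $\Fb(x)=x^{-\alpha}$ and
$w(x)=x^{\alpha-\beta}$ with $\beta>\alpha$. The proposals are Pareto with index $\beta$, so
$X_n^*/n^{1/\beta}$ has a Fr\'echet limit. By Lemma \ref{lem:max},
$\log M_{n,p}/\log n\pto(p-\alpha)/\beta$. Hence \eqref{eq:iid} and Condition A($p$) fail for
every $p>\alpha$. Nevertheless, Taylor's law holds with the i.i.d.\ exponent, and
$\log W_n=O_p(1)$.
\end{example}

\begin{remark}
Theorem 2.4 of Cheng et al.\ (2025) asserts that summable strong mixing coefficients
$\alpha(k)$ imply Condition A($p$), which might seem to cover some of these samplers. Its
proof, however, replaces $\sum_{i\ne j}\alpha(|i-j|)$ by $2\sum_k\alpha(k)$, omitting the
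multiplicities $n-k$. We do not use that theorem.
\end{remark}

\subsection{Taylor's Law for Higher Central Moments}

Let $M^c_{n,k}:=n^{-1}\sum_{i\le n}(X_i-M_{n,1})^k$, so that $V_n=M^c_{n,2}$.

\begin{theorem}[Taylor's Law for Higher Central Moments]\label{thm:central}
For an ergodic chain satisfying Condition M and any integer $k>\max\{1,\alpha\}$, we have
$M^c_{n,k}/M_{n,k}\pto1$.
\end{theorem}

Central moments may therefore replace raw moments in the limit statements of Theorems
\ref{thm:main} and \ref{thm:rate}. The choice $h_1=2$, $h_2=1$ gives the classical form of the
law.

\begin{corollary}\label{cor:TL}
Let $\alpha\in(0,1)$. Every ergodic chain satisfying Condition M obeys \eqref{eq:TL}. If in
addition $\log l(x)=O(1)$, then
\[
-O_p(1)\le\log V_n-\frac{2-\alpha}{1-\alpha}\log M_{n,1}
\le\left(\frac1{1-\alpha}+o_p(1)\right)\log\log M_{n,1},
\]
and the constant $1/(1-\alpha)$ cannot be reduced.
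\end{corollary}

\section{Taylor's Law for Heavy-tailed Panel Data}\label{sec:panel}

Ecological counts are often pooled over sites and years. Suppose that $r$ independent copies
of a chain are each observed at times $1,\ldots,n$. In this section, the maximum, the
empirical tail and all sample moments are computed from the $rn$ pooled observations. The
case $n=1$ is an i.i.d.\ sample, and the case $r=1$ is a single time series.

\begin{theorem}[Taylor's Law for Panel Data]\label{thm:panel}
Assume Condition M. Then Lemmas \ref{lem:tail} and \ref{lem:max} and the bound
\eqref{eq:main} hold for the pooled sample, with constants independent of $r$, $n$ and $Q$. If
the chain is ergodic, the limits in Theorems \ref{thm:main}, \ref{thm:central} and
\ref{thm:semi} hold as $rn\to\infty$, whatever the relative sizes of $r$ and $n$.
\end{theorem}

\section{Tail Index Estimation by Taylor's Law}\label{sec:est}

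We return to a single series, with order statistics $X_{(1)}\ge\cdots\ge X_{(n)}$. The tail
index implied by Taylor's law and the estimator of $1/\alpha$ due to Hill (1975) are
\[
\widehat\alpha_n:=\frac{\log V_n-2\log M_{n,1}}{\log V_n-\log M_{n,1}},\qquad
H_n:=\frac1{k_n}\sum_{i=1}^{k_n}\log\frac{X_{(i)}}{X_{(k_n+1)}}.
\]
Hill's estimator is consistent for many dependent models (Resnick and St\u{a}ric\u{a}, 1998).
The estimator $\widehat\alpha_n$ converges only logarithmically, even for independent data.
In return, it needs no knowledge of the strength of the dependence.

\begin{theorem}\label{thm:est}
\begin{enumerate}[(a)]
\item If $\alpha\in(0,1)$, then $\widehat\alpha_n\pto\alpha$ for every ergodic chain
satisfying Condition M.
\item For every $F$ as above and every deterministic sequence $1\le k_n=o(n)$, there is a
reversible ergodic chain satisfying Condition M, with marginal $F$, for which $H_n\pto0$.
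\item Fix $0<\alpha<\alpha'$. No sequence of measurable functions of $(X_1,\ldots,X_n)$
converges in probability to the tail index for every stationary, reversible, ergodic Markov
chain on $[0,\infty)$ whose tail index belongs to $\{\alpha,\alpha'\}$.
\end{enumerate}
\end{theorem}

Taking $\alpha'<1$ in (c) shows that \eqref{eq:TL} fails for some reversible ergodic chain.
Monotonicity therefore cannot be removed from Corollary \ref{cor:TL}.

\section{Discussion}\label{sec:disc}

For a monotone Markov chain, the dependence determines how far into the tail the sample has
reached. On the logarithmic scale, the marginal distribution determines the rest. Each
sample moment of order $p>\alpha$ is essentially a power of the sample maximum, and Taylor's
law results from eliminating the maximum between two moments. One practical consequence is
that agreement with the i.i.d.\ exponent is not evidence of weak dependence.

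Our arguments use a totally ordered state space and a linear time index. It would be
interesting to identify the networks on which every monotone Markov random field obeys
Taylor's law. We also leave open the almost sure behavior of the ratio in \eqref{eq:TL}, and
the case of monotone chains without a stationary distribution.

\appendix

\section{Taylor's Law for Semivariances, Central Lower and Upper Moments}\label{sec:semi}

Write $a_+:=\max\{a,0\}$, $N_n^+:=N_n(M_{n,1})$ and $N_n^-:=n-N_n^+$. As in Brown et al.\
(2021), the central lower and upper moments and their local versions are
\[
M^-_{n,h}:=\frac1n\sum_{i\le n}(M_{n,1}-X_i)_+^h,\qquad
M^+_{n,h}:=\frac1n\sum_{i\le n}(X_i-M_{n,1})_+^h,\qquad
M^{\pm*}_{n,h}:=\frac{n}{N_n^\pm}M^\pm_{n,h}.
\]
The case $h=2$ gives the semivariances. For several of these statistics, Cheng et al.\ (2025)
impose further covariance conditions. Here no further assumption is needed.

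\begin{theorem}\label{thm:semi}
Let $\alpha\in(0,1)$, and consider an ergodic chain satisfying Condition M.
\begin{enumerate}[(a)]
\item For $h>0$, $M^-_{n,h}/M_{n,1}^h\pto1$ and $M^{-*}_{n,h}/M_{n,1}^h\pto1$.
\item For $h>1$,
\[
\frac{\log M^+_{n,h}}{\log M_{n,1}}\pto\frac{h-\alpha}{1-\alpha},\qquad
\frac{\log M^{+*}_{n,h}}{\log M_{n,1}}\pto\frac{h-\alpha^2}{1-\alpha}.
\]
\end{enumerate}
\end{theorem}

\section{Proofs for Section \ref{sec:main}}

\subsection{Proofs for Section \ref{sec:aux}}

Let $\PP_x$ and $\EE_x$ refer to the chain started from $X_1=x\in E$. We begin with two
standard properties of monotone chains. Functions of several variables are called monotone
if they are monotone in each coordinate.

\begin{lemma}\label{lem:mono}
Assume Condition M. Let $\phi,\psi\ge0$ be measurable functions of $(X_1,\ldots,X_m)$, with
$\phi$ nondecreasing and $\psi$ nonincreasing.
\begin{enumerate}[(a)]
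\item $\EE_x\phi$ is nondecreasing in $x$, and $\EE_x\psi$ is nonincreasing in $x$.
\item If $\phi$ and $\psi$ are bounded, then $\EE_x[\phi\psi]\le\EE_x\phi\;\EE_x\psi$.
\end{enumerate}
\end{lemma}

\begin{proof}
The quantile function $f(x,s):=\inf\{y:Q(x,[0,y])\ge s\}$ is nondecreasing in both arguments.
Realize the chain as $X_{t+1}=f(X_t,U_t)$ with independent uniform $U_t$. The path is then a
nondecreasing function of $(x,U_1,U_2,\ldots)$, which gives (a). Part (b) follows from
Harris's inequality: bounded nondecreasing functions of independent real random variables
have nonnegative covariance (Esary et al., 1967).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:key}]
Put $L:=\eps nq$ and fix $m\ge1$. We start with a counting argument in the spirit of the
recurrence theorem of Kac (1947). Call an index $t$ \emph{sparse} if $X_t>u$ and at most $L$
of $X_t,\ldots,X_{t+m-1}$ exceed $u$. Then
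\begin{equation}\label{eq:sparse}
\text{any $m$ consecutive indices include at most $L$ sparse ones.}
\end{equation}
Indeed, if $t_0$ is the first sparse one, all of them are exceedance times in
$[t_0,t_0+m-1]$. Taking expectations and using stationarity gives
\[
\int_{(u,v]}\PP_x(N_m(u)\le L)\,F(dx)\le\PP(1\text{ is sparse})\le L/m .
\]
By Lemma \ref{lem:mono}(a), the integrand is at least $\PP_y(N_m(u)\le L)$ for any state
$y\ge v$. Hence
\[
\PP_y(N_m(u)\le L)\le\min\{1,\eps n/m\},\qquad y\ge v,\quad m\ge1.
\]

Let $\tau:=\inf\{t\ge1:X_t\ge v\}$. By stationarity,
\begin{equation}\label{eq:tau}
\PP(\tau=t+1)\le\PP(X_2<v,\ldots,X_t<v,\,X_{t+1}\ge v)=\PP(\tau=t).
\end{equation}
The Markov property at $\tau$ yields
\[
\PP(\tau\le n,\,N_n(u)\le L)\le\sum_{t=1}^n\PP(\tau=t)\min\Big\{1,\frac{\eps n}{n-t+1}\Big\}.
\]
The first factor is nonincreasing in $t$ and the second is nondecreasing. By Chebyshev's sum
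inequality, the right side is at most
\[
\PP(\tau\le n)\,\frac1n\sum_{m=1}^n\min\Big\{1,\frac{\eps n}{m}\Big\}
\le\PP(\tau\le n)\int_0^1\min\{1,\eps/s\}\,ds=\PP(\tau\le n)\,\eps\log(e/\eps).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tail}]
By enlarging $C$, we may assume that $x$ is large. Let $u_j:=\lambda^{j/2}$ and
$q_j:=\Fb(u_j)-\Fb(u_{j+1})$. Regular variation gives
$q_j\sim(1-\lambda^{-\alpha/2})\Fb(u_j)=u_j^{-\alpha+o(1)}$.

If the upper bound fails at some $u\in[u_{j-1},u_j)$, then
$\Fb_n(u_{j-1})\ge C^{-1}u_j^{-\alpha+\eta}$. By Markov's inequality, this has probability at
most $u_j^{-\eta+o(1)}$.

If the lower bound fails at some $u\in[u_{j-1},u_j)$ with $u\le X_n^*/\lambda$, then
$X_n^*\ge u_{j+1}$ and $\Fb_n(u_j)\le u_{j-1}^{-\alpha-\eta}=:\eps_jq_j$. Here
$\eps_j=u_j^{-\eta+o(1)}$, so by Lemma \ref{lem:key} this event also has probability at most
$u_j^{-\eta+o(1)}$.

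All $o(1)$ terms refer to $j\to\infty$ and depend only on $F,\lambda,\eta$. Summing over the
$j$ with $u_j>x$ completes the proof.
\end{proof}

\subsection{Proofs of Lemma \ref{lem:max} and Theorem \ref{thm:main}}

\begin{proof}[Proof of Lemma \ref{lem:max}]
Let $\gamma:=(p-\alpha)/p\in(0,1)$ and $\eta:=\eps/2$. We may again take $x$ large, so that
$x^\gamma\le x/2$. Apply Lemma \ref{lem:tail} with $\lambda=2$ and with $x^\gamma$ in place of
$x$. Outside an event of probability $Cx^{-\gamma\eta/4}$, the inequality $X_n^*\ge x$ implies
\begin{align*}
M_{n,p}&\ge(X_n^*/2)^p\,\Fb_n(X_n^*/2)\ge(X_n^*/2)^{p-\alpha-\eta},\\
M_{n,p}&=\int_0^{X_n^*}pu^{p-1}\Fb_n(u)\,du
\le x^{p-\alpha}+\frac{p}{p-\alpha}(X_n^*)^{p-\alpha+\eta}.
\end{align*}
For large $x$, these bounds place $M_{n,p}$ between $(X_n^*)^{p-\alpha-\eps}$ and
$(X_n^*)^{p-\alpha+\eps}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
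Apply Lemma \ref{lem:max} to $p=h_1$ and $p=h_2$ with a sufficiently small tolerance, and
divide. This gives \eqref{eq:main}. For an ergodic chain, let $n\to\infty$ and then
$x\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}}

In this subsection we write $h:=h_1$ and $k:=h_2$. For $\delta\in(0,1)$, let
$v_n:=\inf\{y\ge0:\PP(X_n^*>y)\le\delta\}$, so that
\begin{equation}\label{eq:vn}
\PP(X_n^*>v_n)\le\delta\le\PP(X_n^*\ge v_n).
\end{equation}
We need two lemmas. The first avoids the logarithmic loss that a union bound over scales
would cause.

\begin{lemma}\label{lem:assoc}
Assume Condition M, and let $T_n:=g_h^{-1}(M_{n,h})$. There is $C=C(F,h,k)$ such that, for all
$n\ge1$ and $K>1$,
\[
\PP\big(T_n\ge1,\ M_{n,k}>Kg_k(T_n)\big)\le CK^{-1/2}.
\]
\end{lemma}

\begin{proof}
Take $\delta:=K^{-1/2}$ and $\tau:=\inf\{t:X_t\ge v_n\}$. Let $a>0$, and let $y\le v_n$ be a
state. On $\{\tau\le n\}$, the $n$ observations starting at $\tau$ lie among the first $2n$.
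Stationarity, the Markov property and Lemma \ref{lem:mono}(a) therefore give
\[
2ng_k(a)\ge\PP(\tau\le n)\,\EE_y\sum_{t=1}^n(X_t\wedge a)^k .
\]
By \eqref{eq:vn},
\begin{equation}\label{eq:start}
\EE_y\Big[\frac1n\sum_{t=1}^n(X_t\wedge a)^k\Big]\le\frac2\delta\,g_k(a),\qquad y\le v_n.
\end{equation}

Next we cut the sample into pieces. For $i\ge0$, let $\sigma_i$ be the first $t\le n$ with
$n^{-1}\sum_{s\le t}X_s^h\ge g_h(2^i)$, and set $\sigma_i:=n+1$ if there is none. Then
$\{\sigma_i\le n\}=\{T_n\ge2^i\}$. Define
\[
R_i:=\frac1n\sum_{t=\sigma_i}^n(X_t\wedge2^i)^k .
\]
We use the elementary inequalities
\[
x^k\le(x\wedge a)^k+a^{k-h}x^h,\qquad g_h(2a)\le2^hg_h(a)\le2^ha^{h-k}g_k(a).
\]
With $a=2^i$, they give
\[
\frac1n\sum_{\sigma_i\le t<\sigma_{i+1}}X_t^k\le R_i+2^{i(k-h)}g_h(2^{i+1})
\le R_i+2^hg_k(2^i).
\]
In the same way, the indices $t<\sigma_0$ contribute at most $1+g_h(1)\le2$. Thus
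\begin{equation}\label{eq:cut}
M_{n,k}\le2+\sum_{i\ge0:\,2^i\le T_n}\big(R_i+2^hg_k(2^i)\big).
\end{equation}
Since $g_k(2^{i+1})/g_k(2^i)\to2^{k-\alpha}>1$, there is $C_0=C_0(F,k)$ with
\begin{equation}\label{eq:geom}
\sum_{i\ge0:\,2^i\le x}g_k(2^i)\le C_0\,g_k(x),\qquad x\ge1.
\end{equation}

Fix $t\le n$, and condition on $X_1,\ldots,X_t$ on the event $\{\sigma_i=t,\,X_t\le v_n\}$. As
functions of the remaining observations, $R_i$ is bounded and nondecreasing, while
$1/g_k(T_n)$ is nonincreasing and at most $1/g_k(2^i)$. Apply Lemma \ref{lem:mono}(b) and
\eqref{eq:start}, take expectations and sum over $t$. This gives
\[
\EE\Big[\frac{R_i}{g_k(T_n)};\ \sigma_i\le n,\ X_{\sigma_i}\le v_n\Big]
\le\frac2\delta\,\EE\Big[\frac{g_k(2^i)}{g_k(T_n)};\ T_n\ge2^i\Big].
\]
By \eqref{eq:geom}, the sum of the right side over $i$ is at most $2C_0/\delta$. Hence, by
\eqref{eq:cut},
\[
\EE\Big[\frac{M_{n,k}}{g_k(T_n)};\ T_n\ge1,\ X_n^*\le v_n\Big]
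\le\frac2{g_k(1)}+2^hC_0+\frac{2C_0}{\delta}\le\frac{C'}{\delta}.
\]
By Markov's inequality and \eqref{eq:vn}, the probability in the lemma is at most
$\delta+C'/(\delta K)=(1+C')K^{-1/2}$.
\end{proof}

\begin{lemma}\label{lem:G}
Consider an ergodic chain satisfying Condition M. For $p>\alpha$, let
$G_{n,p}:=g_p(X_n^*)/M_{n,p}$.
\begin{enumerate}[(a)]
\item For every $\eta>0$, $\PP\big(G_{n,p}>(\log X_n^*)^{1+\eta}\big)\to0$.
\item There are constants $C$ and $x_0$ such that, for all $n$, all $K\ge2$ and all
$a'\ge a\ge x_0$,
\[
\PP(G_{n,p}>K)\le\PP(X_n^*\notin[a,a'])+C\Big(2+\log_2\frac{a'}a\Big)\frac{\log K}{K}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $q_j:=\Fb(2^j)-\Fb(2^{j+1})$. By \eqref{eq:g}, there are $C_1$ and $j_0$ such that
$g_p(2^{j+2})\le C_12^{jp}q_j$ for $j\ge j_0$. Also $M_{n,p}\ge2^{jp}\Fb_n(2^j)$. So if
$X_n^*<2^{j+2}$ and $G_{n,p}>K$, then $\Fb_n(2^j)\le C_1q_j/K$. By Lemma \ref{lem:key},
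\[
\PP\big(2^{j+1}\le X_n^*<2^{j+2},\ G_{n,p}>K\big)\le C\,\frac{\log K}{K},\qquad
j\ge j_0,\quad K\ge2,
\]
where $C$ is chosen large enough to make the bound trivial for $K<C_1$. For (a), take
$K=((j+1)\log2)^{1+\eta}$. The resulting bounds are summable in $j$ and do not depend on $n$,
and $X_n^*\to\infty$. For (b), sum over the dyadic intervals that meet $[a,a']$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
(a) By Lemma \ref{lem:max}, $T_n\pto\infty$. For fixed $K$, regular variation of $\Psi$ shows
that, with probability tending to one,
\[
\Psi(Kg_k(T_n))\le2K^{\imath}\,\Psi(g_k(T_n))=2K^\imath M_{n,h}.
\]
By Lemma \ref{lem:assoc}, $\limsup_n\PP(W_n^{-1}>2K^\imath)\le CK^{-1/2}$.

\medskip
(b) Let $T_n':=g_k^{-1}(M_{n,k})$, so that $T'_n\pto\infty$. By \eqref{eq:g},
$\Psi(M_{n,k})=g_h(T_n')\ge C^{-1}(T_n')^{h-k}M_{n,k}$ when $T_n'$ is large. On the other
hand, $M_{n,h}\le(X_n^*)^{h-k}M_{n,k}$. Hence $W_n\le C(X_n^*/T_n')^{h-k}$.

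For $0<\theta<k-\alpha$, Potter's bound (Bingham et al., 1989, Theorem 1.5.6) gives
$g_k(x)/g_k(y)\ge\frac12(x/y)^\theta$ whenever $x\ge y$ and $y$ is large. Now
$G_{n,k}=g_k(X_n^*)/g_k(T_n')$ and $(h-k)/(k-\alpha)=\imath-1$. So for every $\eta>0$, with
probability tending to one,
\begin{equation}\label{eq:WG}
W_n\le C_\eta\max\{1,G_{n,k}\}^{\imath-1+\eta}.
\end{equation}
The claim follows from Lemma \ref{lem:G}(a) and $\log M_{n,k}/\log X_n^*\pto k-\alpha$.

\medskip
(c) By \eqref{eq:WG}, it suffices to prove both claims for $G_{n,k}$. For the first, apply
Lemma \ref{lem:G}(b) with $[a,a']=[a_n/A,Aa_n]$, and let $n$, $K$ and $A$ tend to infinity in
this order.

For the second, fix $\delta\in(0,1)$. The quantiles $v_n$ are nondecreasing and tend to
infinity. Since $\delta\le n\PP(X_1\ge v_n)$, we have $\log v_n=O(\log n)$. Choose $z$ with
$\Fb(z)\le\delta/2$. By \eqref{eq:vn} and Lemma \ref{lem:mono}(a), every state $y\ge z$
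satisfies
\[
\delta\le\int\PP_x(X_n^*\ge v_n)\,F(dx)\le\PP_y(X_n^*\ge v_n)+\delta/2 .
\]
Split $\{1,\ldots,2^sn\}$ into $2^{s-1}$ blocks of length $2n$. Consider the event that the
first half of a block contains a value at least $z$ while the whole block stays below $v_n$.
By the Markov property at the first such value, this event has probability at most
$1-\delta/2$ given the earlier blocks. Therefore
\[
\PP(X^*_{2^sn}<v_n)\le(1-\delta/2)^{2^{s-1}}+2^{s-1}\PP(X_n^*<z)\le2\delta
\]
for a suitable $s=s(\delta)$ and all large $n$. It follows that, for all large $m$ and
$2^m\le n<2^{m+1}$,
\[
\PP\big(X_n^*\notin[v_{2^{m-s}},v_{2^{m+1}}]\big)\le3\delta .
\]
Apply Lemma \ref{lem:G}(b) with this interval. We have $\sum_{2^m\le n<2^{m+1}}1/n\le1$. The
sum of $\log_2(v_{2^{m+1}}/v_{2^{m-s}})$ over large $m\le\log_2N$ telescopes to at most
$(s+1)\log_2v_{2N}=O(\log N)$. Hence
\[
\limsup_{N\to\infty}\frac1{\log N}\sum_{n\le N}\frac{\PP(G_{n,k}>K)}n
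\le3\delta+C_\delta\frac{\log K}K .
\]
Let $K\to\infty$ and then $\delta\to0$.

\medskip
(d) On $E=\{1,2,\ldots\}$, let $\pi(x):=x^{-\alpha}-(x+1)^{-\alpha}$. This is decreasing in $x$
and at most $\alpha x^{-\alpha-1}$. Put $d_0:=1$ and $d_m:=2^{2^m}$ for $m\ge1$, and define
\[
\kappa_m:=\frac{4d_{m+1}}{\pi(d_{m+1})},\qquad
c(x):=\frac{x}{\kappa_m}\quad\text{for }d_m\le x<d_{m+1}.
\]
Let $Q(x,x+1):=c(x)/\pi(x)$ and $Q(x+1,x):=c(x)/\pi(x+1)$, and put the remaining mass on the
diagonal. Both probabilities are at most $1/4$. The chain is therefore monotone, irreducible
and reversible with respect to $\pi$. Start it from $\pi$, and set
$n_m:=\lceil2^m\kappa_m/m\rceil$.

For $x<y$, let $\rho(x,y):=\sum_{z=x}^{y-1}1/c(z)$. By the gambler's ruin formula, the chain
started at $x$ reaches $y$ before returning to $x$ with probability $1/(\pi(x)\rho(x,y))$.
Since $\kappa_m$ is increasing, for $m\ge1$,
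\[
\rho(d_m,d_{m+1})\ge\kappa_m2^m\log2,\qquad
\rho(x,y)\le\kappa_m\big(1+\log(y/x)\big)\quad\text{for }x<y\le d_{m+1}.
\]
Summing over the time of the last visit to $d_m$ before $d_{m+1}$ is reached gives
\begin{equation}\label{eq:nohit}
\PP(X^*_{n_m}\ge d_{m+1})\le\Fb(d_m)+\frac{n_m}{\rho(d_m,d_{m+1})}\to0 .
\end{equation}

Fix $p>\alpha$. For an integer $y\le d_{m+1}$, let $S_y$ be the sum of $X_t^p$ over all times
before the first visit to $[y,\infty)$. From any starting point, the expected number of
visits to $x<y$ during these times is at most $\pi(x)\rho(x,y)$. Hence
\[
\mu_y:=\sup_z\EE_zS_y\le\alpha\kappa_m\sum_{x<y}x^{p-\alpha-1}\big(1+\log(y/x)\big)
\le C\kappa_my^{p-\alpha}.
\]
For an integer $\ell\ge1$, bound $S_y^\ell$ by $\ell!$ times the sum over ordered $\ell$-tuples
of times, and apply the Markov property repeatedly. This is the usual Kac--Khas'minskii
argument, and it gives $\EE S_y^\ell\le\ell!\,\mu_y^\ell$. Fix $\eta\in(0,1/2)$ and
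$\ell>1/\eta$. By Markov's inequality, outside an event of probability at most
$2^{m+1}\ell!\,2^{-\eta\ell m}\to0$,
\[
S_y\le C2^{\eta m}\kappa_my^{p-\alpha}\qquad\text{for all }y\in\{2,4,8,\ldots,d_{m+1}\}.
\]
Take the power of two $y$ with $y/2\le X^*_{n_m}<y$. Then $n_mM_{n_m,p}\le S_y$. By
\eqref{eq:nohit}, with probability tending to one we have $y\le d_{m+1}$ and
$\log X^*_{n_m}\le2^{m+1}$, and so
\[
\frac{M_{n_m,p}}{(X^*_{n_m})^{p-\alpha}}\le C'm\,2^{-(1-\eta)m}\le(\log X^*_{n_m})^{-1+2\eta}.
\]
Lemma \ref{lem:G}(a) supplies the matching lower bound. Thus
\[
M_{n_m,p}=(X^*_{n_m})^{p-\alpha}(\log X^*_{n_m})^{-1+o_p(1)}.
\]
Use this for $p=h$ and $p=k$, together with $\log\Psi(y)=\imath\log y+O(1)$. The powers of
$X^*_{n_m}$ cancel, and $W_{n_m}=(\log X^*_{n_m})^{\imath-1+o_p(1)}$. Since
$\log M_{n_m,k}/\log X^*_{n_m}\pto k-\alpha$, this proves (d).
\end{proof}

\subsection{Proof of Theorem \ref{thm:central}}

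\begin{proof}
Let $h>\max\{1,\alpha\}$ be real, and choose $p$ strictly between these two numbers. By
Jensen's inequality and Lemma \ref{lem:max},
\[
\frac{M_{n,1}}{M_{n,h}^{1/h}}\le\frac{M_{n,p}^{1/p}}{M_{n,h}^{1/h}}
=(X_n^*)^{\alpha/h-\alpha/p+o_p(1)}\pto0 .
\]
We have $0\le X_i-(X_i-M_{n,1})_+\le M_{n,1}$. In the notation of Section \ref{sec:semi},
Minkowski's inequality gives $|M_{n,h}^{1/h}-(M^+_{n,h})^{1/h}|\le M_{n,1}$. Also
$M^-_{n,h}\le M_{n,1}^h$. Therefore
\begin{equation}\label{eq:plus}
M^+_{n,h}/M_{n,h}\pto1,\qquad M^-_{n,h}/M_{n,h}\pto0 .
\end{equation}
The theorem follows from $M^c_{n,k}=M^+_{n,k}+(-1)^kM^-_{n,k}$.
\end{proof}

\section{Proof for Section \ref{sec:semi}}

\begin{proof}[Proof of Theorem \ref{thm:semi}]
By Lemma \ref{lem:max}, $M_{n,1}=(X_n^*)^{1-\alpha+o_p(1)}$. Hence $M_{n,1}\pto\infty$ and
$\PP(M_{n,1}\le X_n^*/2)\to1$. Lemma \ref{lem:tail} is uniform in $u$, so it applies at random
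levels and gives
\begin{equation}\label{eq:Nplus}
\frac{\log(N_n^+/n)}{\log M_{n,1}}\pto-\alpha,\qquad\Fb_n\big(M_{n,1}^{1/2}\big)\pto0 .
\end{equation}
In particular, $N_n^-/n\pto1$. Part (a) follows because, when $M_{n,1}>1$,
\[
\Big(1-\Fb_n\big(M_{n,1}^{1/2}\big)\Big)\big(1-M_{n,1}^{-1/2}\big)^h
\le\frac{M^-_{n,h}}{M_{n,1}^h}\le1 .
\]
The first limit in (b) follows from \eqref{eq:plus} and Theorem \ref{thm:main}. By
\eqref{eq:Nplus}, the second limit equals
$(h-\alpha)/(1-\alpha)+\alpha=(h-\alpha^2)/(1-\alpha)$.
\end{proof}

\section{Proof for Section \ref{sec:panel}}

\begin{lemma}\label{lem:pool}
Assume Condition M, and let $u,v,q,\eps$ be as in Lemma \ref{lem:key}. The probability that
the pooled maximum is at least $v$ while at most $\eps rnq$ pooled observations exceed $u$ is
at most $8\eps^{1/3}$.
\end{lemma}

\begin{proof}
We may assume that $\delta:=\eps^{1/3}\le1/2$. Put $L:=\eps rnq$ and $m:=\lceil\delta n\rceil$.
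In this proof, $N_m(u)$ and $\tau=\inf\{t:X_t\ge v\}$ refer to a single copy.

Suppose first that $\PP_y(N_m(u)\le L)\le\delta$ for every state $y\ge v$. By \eqref{eq:tau},
$\PP(n-m+1<\tau\le n)\le\delta\,\PP(\tau\le n)$. The Markov property then gives
\[
\PP(\tau\le n,\,N_n(u)\le L)\le2\delta\,\PP(\tau\le n).
\]
Decomposing according to the first copy that reaches $v$ by time $n$ bounds the required
probability by $2\delta$.

Otherwise, Lemma \ref{lem:mono}(a) gives $\PP_x(N_m(u)\le L)>\delta$ for every state
$x\in(u,v]$. Continue each copy beyond time $n$, and define sparse indices as in
\eqref{eq:sparse} with the present $L$ and $m$. Each index is sparse with probability at
least $\delta q$. Let $S$ be the total number of sparse indices up to time $n$ in all copies.
Its mean $\mu$ is at least $\delta rnq=L/\delta^2\ge2L$. By \eqref{eq:sparse}, each copy
contributes at most $L\lceil n/m\rceil\le2L/\delta$. Independence of the copies gives
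$\operatorname{Var}S\le2L\mu/\delta$. Chebyshev's inequality now yields
\[
\PP(S\le L)\le\frac{4\operatorname{Var}S}{\mu^2}\le\frac{8L}{\delta\mu}\le8\delta .
\]
At least $S$ pooled observations exceed $u$, so the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:panel}]
In the proof of Lemma \ref{lem:tail}, replace Lemma \ref{lem:key} by Lemma \ref{lem:pool}. The
failure probability at scale $j$ becomes at most $u_j^{-\eta/3+o(1)}$, which still sums to at
most $Cx^{-\eta/4}$. The proofs of Lemma \ref{lem:max} and Theorems \ref{thm:main},
\ref{thm:central} and \ref{thm:semi} use the dependence only through Lemma \ref{lem:tail} and
the divergence of the maximum. The pooled maximum dominates both the maximum of one copy and
the maximum of $r$ independent initial values. For an ergodic chain, it therefore diverges
in probability as $rn\to\infty$.
\end{proof}

\section{Proof for Section \ref{sec:est}}

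\begin{proof}[Proof of Theorem \ref{thm:est}]
(a) This follows from Corollary \ref{cor:TL} by continuous mapping.

\medskip
(b) Let $x_n:=(n/(k_n+1))^{1/(\alpha+1)}$, which tends to infinity. The function
\[
w(x):=\min\big(\{1\}\cup\{n^{-2}:x_n\le x\}\big)
\]
is positive and nonincreasing. For the corresponding chain of Example \ref{ex:sampler},
\[
\PP(X_n^*>x_n)\le\Fb(x_n)+n\PP(Z_2>x_n)\le\Fb(x_n)+\frac1{n\int w\,dF}\to0 .
\]
Fix $\lambda>1$. By Lemma \ref{lem:tail} with $\eta=1$, with probability tending to one,
\[
\Fb_n(X_n^*/\lambda)\ge(X_n^*/\lambda)^{-\alpha-1}\ge x_n^{-\alpha-1}=\frac{k_n+1}n .
\]
On this event $X_{(k_n+1)}>X_n^*/\lambda$, so $0\le H_n\le\log\lambda$. Let
$\lambda\downarrow1$.

\medskip
(c) We use a diagonal construction of a kind familiar from impossibility results for ergodic
processes; see, for example, Adams and Nobel (1998). Define a probability $\pi$ by
\[
\pi(j):=\tfrac12\big(j^{-\alpha}-(j+1)^{-\alpha}\big),\qquad
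\pi(j+\tfrac12):=\tfrac12\big(j^{-\alpha'}-(j+1)^{-\alpha'}\big),\qquad j=1,2,\ldots
\]
It has tail index $\alpha$. Let $w=1$ on the half-integers. The values
$1=w(1)\ge w(2)\ge\cdots>0$ will be chosen below. Put
\[
\nu:=\frac{w\pi}{\sum_xw(x)\pi(x)},\qquad Q(x,\cdot):=(1-w(x))\,\delta_x+w(x)\,\nu .
\]
This kernel is irreducible and reversible with respect to $\pi$, so the stationary chain is
ergodic. Let $B_j$ be the set of integers greater than $j$. Define \emph{chain $j$} by the
same construction, with $\pi$ and $\nu$ conditioned on the complement of $B_j$. It is
stationary, reversible and ergodic, and it has tail index $\alpha'$. Its law depends only on
$w(1),\ldots,w(j)$.

Suppose that an estimator $A_n$ is consistent as in the statement, and set $n_0:=0$. Having
chosen $w(1),\ldots,w(j)$, pick $n_j>n_{j-1}$ such that $|A_{n_j}-\alpha'|>1/j$ has probability
at most $1/j$ under chain $j$. Then set $w(j+1):=\min\{w(j),1/(jn_j)\}$.

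Since $\pi(B_j)\le\frac12\le\sum_xw(x)\pi(x)$, we have $\nu(B_j)\le w(j+1)$. Couple the
initial states of the full chain and chain $j$, and then couple their successive
transitions. The first $n_j$ observations differ with probability at most
\[
\pi(B_j)+n_j\nu(B_j)\le\pi(B_j)+1/j\to0 .
\]
Hence $A_{n_j}\pto\alpha'$ under the full chain, whose tail index is $\alpha$. This
contradicts consistency.
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Adams, T. M. and Nobel, A. B. (1998). On density estimation from ergodic processes.
\emph{Ann. Probab.} 26, 794--804.
\item Asmussen, S. (1998). Subexponential asymptotics for stochastic processes: extremal
behavior, stationary distributions and first passage probabilities. \emph{Ann. Appl. Probab.}
8, 354--374.
\item Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1989). \emph{Regular Variation}.
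Cambridge University Press.
\item Brown, M., Cohen, J. E. and de la Pe\~na, V. H. (2017). Taylor's law, via ratios, for
some distributions with infinite mean. \emph{J. Appl. Probab.} 54, 657--669.
\item Brown, M., Cohen, J. E., Tang, C.-F. and Yam, S. C. P. (2021). Taylor's law of
fluctuation scaling for semivariances and higher moments of heavy-tailed data.
\emph{Proc. Natl. Acad. Sci. USA} 118, e2108031118.
\item Cheng, P. H., Cohen, J. E., Ling, H. K. and Yam, S. C. P. (2025). Generalized Taylor's
law for dependent and heterogeneous heavy-tailed data. arXiv:2510.09562.
\item Cohen, J. E., Davis, R. A. and Samorodnitsky, G. (2020). Heavy-tailed distributions,
correlations, kurtosis and Taylor's law of fluctuation scaling. \emph{Proc. R. Soc. A} 476,
20200610.
\item Corcoran, J. N. and Tweedie, R. L. (2002). Perfect sampling from independent
Metropolis--Hastings chains. \emph{J. Statist. Plann. Inference} 104, 297--314.
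\item Daley, D. J. (1968). Stochastically monotone Markov chains.
\emph{Z. Wahrsch. Verw. Gebiete} 10, 305--317.
\item Davis, R. A. and Hsing, T. (1995). Point process and partial sum convergence for weakly
dependent random variables with infinite variance. \emph{Ann. Probab.} 23, 879--917.
\item Eisler, Z., Bartos, I. and Kert\'esz, J. (2008). Fluctuation scaling in complex systems:
Taylor's law and beyond. \emph{Adv. Phys.} 57, 89--142.
\item Esary, J. D., Proschan, F. and Walkup, D. W. (1967). Association of random variables,
with applications. \emph{Ann. Math. Statist.} 38, 1466--1474.
\item Grahovac, D., Jia, M., Leonenko, N. N. and Taufer, E. (2015). Asymptotic properties of
the partition function and applications in tail index inference of heavy-tailed data.
\emph{Statistics} 49, 1221--1242.
\item Hill, B. M. (1975). A simple general approach to inference about the tail of a
distribution. \emph{Ann. Statist.} 3, 1163--1174.
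\item Kac, M. (1947). On the notion of recurrence in discrete stochastic processes.
\emph{Bull. Amer. Math. Soc.} 53, 1002--1010.
\item Kesten, H. (1973). Random difference equations and renewal theory for products of random
matrices. \emph{Acta Math.} 131, 207--248.
\item Kulik, R., Soulier, P. and Wintenberger, O. (2019). The tail empirical process of
regularly varying functions of geometrically ergodic Markov chains.
\emph{Stochastic Process. Appl.} 129, 4209--4238.
\item Matsui, M., Mikosch, T. and Wintenberger, O. (2023). Self-normalized partial sums of
heavy-tailed time series. arXiv:2303.17221.
\item Resnick, S. and St\u{a}ric\u{a}, C. (1998). Tail index estimation for dependent data.
\emph{Ann. Appl. Probab.} 8, 1156--1183.
\item Roberts, G. O., Rosenthal, J. S., Segers, J. and Sousa, B. (2006). Extremal indices,
geometric ergodicity of Markov chains, and MCMC. \emph{Extremes} 9, 213--229.
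\item Taylor, L. R. (1961). Aggregation, variance and the mean. \emph{Nature} 189, 732--735.
\item Veraverbeke, N. (1977). Asymptotic behaviour of Wiener--Hopf factors of a random walk.
\emph{Stochastic Process. Appl.} 5, 27--37.
\end{list}

\end{document}
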